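# A Logarithmic Threshold for Fixed Points of Reich-type Single-valued and Multi-valued Mappings on Convex Sets, with Applications to Ky Fan Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider single-valued and multi-valued self-mappings $S$ such that
$$\|u-v\|\le k\|x-y\|+\theta(\|x-u\|+\|y-v\|)\quad\text{for } u\in Sx,\ v\in Sy,$$
where $k<1$. Reich's fixed point theorem requires $\theta<(1-k)/2$. We prove that on a closed convex subset of any Banach space it suffices that $\theta\le c/\mathcal L(k)$, where $\mathcal L(k)=1+\ln\frac1{1-k}$. In a Hilbert space $\theta\le c/\sqrt{\mathcal L(k)}$ suffices, and in infinite dimension this is optimal up to a constant. In $L^r[0,1]$, $1<r<\infty$, the optimal order is $\mathcal L(k)^{-1/\min\{r,2\}}$. The fixed point is the strong limit of an explicit averaging algorithm with arbitrary selections. No continuity, compactness, quasi-nonexpansiveness or endpoint condition is assumed. We give applications to contractions evaluated with relative errors, to variational inequalities, and to strongly monotone Lipschitz-type Ky Fan inequalities.

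*2020 Mathematics Subject Classification:* 47H04; 47H09; 47H10; 47J26; 65K15.

*Key words and phrases:* Reich contractions; multi-valued mappings; endpoints; relative errors; Ky Fan inequality; variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $S$ assign to each $x\in C$ a nonempty set $Sx\subset C$. We say that $S$ satisfies *condition $R(k,\theta)$* if
$$\|u-v\|\le k\|x-y\|+\theta\big(\|x-u\|+\|y-v\|\big),\quad \forall x,y\in C,\ u\in Sx,\ v\in Sy. \tag{1.1}$$
We ask for which $k\in[0,1)$ and $\theta\ge0$ such a mapping must have a fixed point, and how to compute that point from arbitrary selections $u_n\in Sx_n$.

The question is suggested by the hybrid algorithm of Onjai-uea and Phuengrattana [9]. That algorithm starts with the proximal step
$$Gx=\operatorname*{argmin}_{y\in C}\Big[\lambda f(x,y)+\frac12\|y-x\|^2\Big] \tag{1.2}$$
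for a Ky Fan inequality, and it later takes an arbitrary selection from a multi-valued mapping. As is customary, a solution $x^*$ is assumed to exist and to satisfy the endpoint condition $Sx^*=\{x^*\}$. The mappings are assumed to be quasi-nonexpansive or demicontractive.

Inequality (1.1) arises in both of these steps. It holds for $G$ when $f$ is strongly monotone and of Lipschitz type. It also holds when $Sx$ consists of the values of a contraction computed with relative error $\theta$. However, (1.1) does not imply demicontractivity, and Mann's iteration can fail for every choice of step sizes (Example 2.3).

In 1971 and 1972, Reich [11, 12] obtained fixed points of such mappings in complete metric spaces when
$$k+2\theta<1. \tag{1.3}$$
The mapping that exchanges two points shows that (1.3) is optimal in metric spaces. In 1980, Greguš [6] reached the boundary $k+2\theta=1$, $0<k<1$, for single-valued mappings on closed convex sets. Berinde and Păcurar [3] later imposed (1.3) on an averaged mapping. All these conditions have $\theta$ of order at most $1-k$.

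Relative errors have been treated under similar restrictions. Rockafellar [13] required them to be summable. In 2025, Vasin et al. [14] considered $\mu$-strongly monotone, $L$-Lipschitz Euclidean problems. They showed that gradient descent-ascent tolerates relative errors of order $\mu/L$, and that the extragradient method tolerates errors of order $\sqrt{\mu/L}$. In the same year, Diakonikolas [5] studied *gradually expansive* mappings in normed spaces. There the excess over nonexpansiveness is also controlled by the residuals, but it carries the extra factor $\|x-y\|/\operatorname{diam}C$. Condition (1.1) permits the full excess at every distance.

In this paper we show that on convex sets the correct size of $\theta$ is logarithmic. Put
$$\mathcal L(k)=1+\ln\frac1{1-k}.$$
Let $\theta_X(k)$ be the supremum of those $\theta$ for which every single-valued self-mapping of a nonempty closed bounded convex subset of $X$ satisfying $R(k,\theta)$ has a fixed point. We prove the following estimates, with constants independent of $k$.

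| $X$ | Order of $\theta_X(k)$ |
|---|---|
| infinite-dimensional Hilbert space | exactly $\mathcal L(k)^{-1/2}$ |
| $L^r[0,1]$, $1<r<\infty$ | exactly $\mathcal L(k)^{-1/\min\{r,2\}}$ |
| any Banach space | at least $1/\mathcal L(k)$ |
| $\ell_\infty$ | at most $(1+\ln\mathcal L(k))/\mathcal L(k)$ |

The existence statements also cover unbounded sets and multi-valued mappings, and the endpoint condition is part of the conclusion. They all come from one algorithm, which averages past selections with delays $1,2,4,8,\dots$.

## 2. Preliminaries and Useful Lemmas

**Definition 2.1.** ([1]) Let $1\le p\le2$ and $K\ge1$. We call $X$ *$(p,K)$-smooth* if
$$\frac{\|x+y\|^p+\|x-y\|^p}{2}\le\|x\|^p+K^p\|y\|^p,\quad\forall x,y\in X. \tag{2.1}$$

Every Banach space is $(1,1)$-smooth, and every Hilbert space is $(2,1)$-smooth. The space $L^r$ is $(r,1)$-smooth for $1\le r\le2$ and $(2,\sqrt{r-1})$-smooth for $2\le r<\infty$; see [1].

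We write $R(k,\theta,\eta)$ for condition (1.1) with a constant $\eta\ge0$ added to its right-hand side.

**Example 2.2.** Let $T:C\to C$ be $k$-Lipschitz and put
$$Sx=\{u\in C:\|u-Tx\|\le\theta\|x-u\|\}.$$
Then $Tx\in Sx$, and $S$ satisfies $R(k,\theta)$ by the triangle inequality. For instance, the sets $[x/4,x/2]$ of [9, Example 2.13] are contained in those obtained from $Tx=3x/8$ and $\theta=1/4$.

**Example 2.3.** Identify $\mathbb R^2$ with $\mathbb C$, and let $Tz=(1+\mathrm i\theta)z$ with $0<\theta\le1$. Since $|z-Tz|=\theta|z|$ and
$$|Tz-Tz'|\le(1-\theta^2/2)|z-z'|+\theta^2(|z|+|z'|),$$
the mapping satisfies $R(1-\theta^2/2,\theta)$. It is not demicontractive, because $|Tz|^2=|z|^2+|z-Tz|^2$. No step $z\mapsto(1-\alpha)z+\alpha Tz$ with $\alpha\in\mathbb R$ decreases $|z|$. Nevertheless, Theorem 3.2 applies to $T$ for all small $\theta$.

**Lemma 2.4.** ([2]) *In every infinite-dimensional Banach space $E$ there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

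Composing this retraction with the radial retraction onto the ball gives a mapping $Q:E\to E$ with
$$\|Qx\|=1\ \text{ for all }x,\qquad Qx=x/\|x\|\ \text{ for }\|x\|\ge1. \tag{2.2}$$
We fix a Lipschitz constant $\Lambda=\Lambda(E)\ge8$ for $Q$.

For $q\in(\frac12,1)$, define the weights
$$w_i=\tfrac12(1-q)q^i,\quad i\ge0. \tag{2.3}$$
Their sum is $\frac12$. For a sequence $g=(g_t)$ in $X$ indexed by integers, write
$$(\Delta_\tau g)_t=g_t-g_{t-\tau},\qquad |g|_n=\Big(\sum_{t\le n}\|g_t\|^p\Big)^{1/p},\qquad |g|=\Big(\sum_{t\in\mathbb Z}\|g_t\|^p\Big)^{1/p}.$$
The shift $(Zg)_t=g_{t-1}$ preserves $|\cdot|$ and does not increase $|\cdot|_n$.

The next lemma shows that differences at $m$ dyadic scales add up like $m^{1/p}$. It is a discrete embedding of Besov type. Its last step is the familiar telescoping argument for martingales in uniformly smooth spaces; see Pisier [10].

**Lemma 2.5.** *Let $X$ be $(p,K)$-smooth, let $m,n\ge1$, and let $(u_t)_{t\le n}$ be constant for $t\le0$. Suppose that $w_i|\Delta_{2^i}u|_n\le B$ for $0\le i\le m$. Then*
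$$\Big|\sum_{i=0}^{m-1}w_i\Delta_{2^i}u\Big|_n\le M_0Km^{1/p}B,$$
*where $M_0$ depends only on $q$.*

*Proof.* Extend $u$ to $\mathbb Z$ by the reflection $u_t=u_{2n+1-t}$ for $t>n$. Every sequence $\Delta_\tau u$ is then finitely supported.

Let $\tau=2^i$ with $0\le i\le m$. We have
$$|\Delta_\tau u|^p=2|\Delta_\tau u|_n^p+\sum_{t=n+1}^{n+\tau}\|u_{2n+1-t}-u_{t-\tau}\|^p.$$
Both indices in the last sum run once through $J=\{n-\tau+1,\dots,n\}$. Let $\bar u$ be the mean of $u$ over $J$. By the inequalities of Minkowski and Jensen, the $p$-th root of that sum is at most
$$2\Big(\sum_{s\in J}\|u_s-\bar u\|^p\Big)^{1/p}\le2\Big(\frac2\tau\sum_{j=1}^{\tau-1}|\Delta_ju|_n^p\Big)^{1/p}\le4\max_{0\le j<\tau}|\Delta_ju|_n.$$
The binary expansion of $j<2^i$ gives
$$|\Delta_ju|_n\le\sum_{l<i}|\Delta_{2^l}u|_n\le\frac{B}{w_i}\cdot\frac q{1-q}.$$
Writing $D_i=\Delta_{2^i}$, we conclude that
$$w_i|D_iu|\le B':=\frac{4B}{1-q},\quad 0\le i\le m. \tag{2.4}$$

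Put
$$g=\sum_{i<m}w_iD_iu,\qquad A_j=2^{-j}\sum_{s=0}^{2^j-1}Z^s.$$
The operators $A_j$ and $D_i$ commute, and their norms with respect to $|\cdot|$ are at most $1$ and $2$, respectively. Since $D_i=2^i(I-Z)A_i$,
$$A_jD_i=2^{i-j}A_iD_j. \tag{2.5}$$
Let $B''=B'\big(\frac{2q}{2q-1}+\frac q{1-q}\big)$. For $0\le j<m$, we use (2.5) on the terms with $i\le j$ and then apply (2.4) to $D_ju$. This gives
$$|A_jD_jg|\le2B'\Big(\sum_{i\le j}(2q)^{i-j}+\sum_{i>j}q^{i-j}\Big)\le2B''.$$
In the same way,
$$|A_mg|\le B'\sum_{i<m}(2q)^{i-m}\le B''.$$

Finally, let $h=A_jg$. The half-sum of $h$ and $Z^{2^j}h$ is $A_{j+1}g$, and their half-difference is $\frac12A_jD_jg$. Applying (2.1) at each index and summing over $\mathbb Z$, we get
$$|A_jg|^p\le|A_{j+1}g|^p+(KB'')^p.$$
Summation over $0\le j<m$ yields $|g|^p\le(1+mK^p)(B'')^p$. Hence $|g|_n\le|g|\le2Km^{1/p}B''$. □

## 3. Main Results

Fix $q\in(\frac12,1)$ and an integer $m\ge1$. With the weights (2.3), consider the algorithm
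$$\begin{cases}x_0\in C,\\ u_n\in Sx_n\quad\text{(chosen arbitrarily)},\\ x_{n+1}=\Big(1-\displaystyle\sum_{i=0}^{m-1}w_i\Big)u_n+\sum_{i=0}^{m-1}w_i\,u_{n-2^i},\quad n\ge0,\end{cases} \tag{3.1}$$
where $u_t=u_0$ for $t<0$. This is a mean value process in the spirit of Mann [7], and its iterates stay in $C$. We write $r_n=\|x_n-u_n\|$.

The basic estimate compares the sequence with its own time shifts. Comparing two iterates by matching their weights is an idea known from the study of Krasnosel'skiĭ–Mann iterations; see [4].

**Lemma 3.1.** *There is a constant $M=M(q)\ge1$ with the following property. Let $X$ be $(p,K)$-smooth, and let $S$ satisfy $R(k,\theta,\eta)$ with $k\in[0,1)$. Suppose that*

(C1) $q^m\le1-k$;

(C2) $4MKm^{1/p}\theta\le1$.

*Then every sequence generated by* (3.1) *satisfies*
$$\Big(\sum_{t=1}^nr_t^p\Big)^{1/p}\le2MKm^{1/p}\big(2\cdot2^{m/p}r_0+\eta\,n^{1/p}\big),\quad\forall n\ge1. \tag{3.2}$$

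*Proof.* Put $x_t=x_0$ for $t<0$, so that $u_t\in Sx_t$ for all $t\in\mathbb Z$. Fix $n$ and set
$$\rho=\Big(\sum_{t=1}^nr_t^p\Big)^{1/p},\qquad\delta=2\theta\rho+2\cdot2^{m/p}r_0+\eta n^{1/p},\qquad d_i=|\Delta_{2^i}u|_n.$$
These numbers are finite. Let $w_*=1-\sum_{i<m}w_i>\frac12$ and $W=w_*I+\sum_{i<m}w_iZ^{2^i}$. Then
$$x_t=(Wu)_{t-1}+(x_0-u_0)\mathbf 1_{\{t\le0\}},\quad t\in\mathbb Z.$$
Consequently,
$$|\Delta_\tau x|_n\le|W\Delta_\tau u|_n+\tau^{1/p}r_0.$$

Apply $R(k,\theta,\eta)$ to the pairs $(x_t,u_t)$ and $(x_{t-\tau},u_{t-\tau})$ for $1\le t\le n$. At most $\tau$ of the indices $t-\tau$ are nonpositive, so Minkowski's inequality gives
$$|\Delta_\tau u|_n\le k|\Delta_\tau x|_n+2\theta\rho+\theta\tau^{1/p}r_0+\eta n^{1/p}.$$
Since $k,\theta\le1$, it follows that
$$|\Delta_\tau u|_n\le k|W\Delta_\tau u|_n+\delta,\quad1\le\tau\le2^m. \tag{3.3}$$

First take $\tau=2^m$. As $W$ is an average of shifts, (3.3) gives $d_m\le kd_m+\delta$. By (C1),
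$$w_md_m\le\delta. \tag{3.4}$$

Next take $\tau=2^i$ with $i<m$. The identity $\Delta_\tau+Z^\tau\Delta_\tau=\Delta_{2\tau}$ shows that
$$W\Delta_\tau u=(w_*-w_i)\Delta_\tau u+w_i\Delta_{2\tau}u+\sum_{l<m,\ l\ne i}w_lZ^{2^l}\Delta_\tau u.$$
All coefficients are nonnegative. Hence (3.3) gives $d_i\le(1-2w_i)d_i+w_id_{i+1}+\delta$, that is,
$$w_id_i\le\frac1{2q}\,w_{i+1}d_{i+1}+\frac\delta2. \tag{3.5}$$
The number $B=q\delta/(2q-1)$ satisfies $B\ge\delta$ and $B=\frac B{2q}+\frac\delta2$. By (3.4), (3.5) and downward induction, $w_id_i\le B$ for $0\le i\le m$.

For $t\ge1$, algorithm (3.1) gives
$$u_t-x_t=(\Delta_1u)_t+\sum_{i<m}w_i(\Delta_{2^i}u)_{t-1}.$$
By Lemma 2.5,
$$\rho\le\frac B{w_0}+M_0Km^{1/p}B\le MKm^{1/p}\delta,\qquad M:=\frac q{2q-1}\Big(\frac1{w_0}+M_0\Big).$$
By (C2), the term $2\theta\rho$ in $\delta$ contributes at most $\rho/2$ to the right-hand side. Moving it to the left proves (3.2). □

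We can now prove the existence and convergence theorem.

**Theorem 3.2.** *For every $\beta>1$ there are constants $c_\beta\in(0,1]$ and $C_\beta$ with the following property. Let $C$ be a nonempty closed convex subset of a $(p,K)$-smooth Banach space. Let $S$ assign to each $x\in C$ a nonempty subset of $C$ and satisfy $R(k,\theta)$, where*
$$0\le k<1,\qquad\theta\le\frac{c_\beta}{K\,\mathcal L(k)^{1/p}}. \tag{3.6}$$
*Put $\kappa=1/(1-k)$, $q=2^{-1/\beta}$ and $m=\max\{1,\lceil\beta\log_2\kappa\rceil\}$. Then:*

(i) *$S$ has exactly one fixed point $x^*$, and $Sx^*=\{x^*\}$.*

(ii) *Every sequence generated by* (3.1) *converges strongly to $x^*$, and $\|x_n-x^*\|\le2\kappa r_n$.*

(iii) *There is an integer $n_0\le C_\beta K^p\kappa^\beta\mathcal L(k)$, depending only on $\beta,p,K,k$, such that $\min_{1\le t\le n_0}r_t\le r_0/2$.*

*In particular, restarting* (3.1) *every $n_0$ steps from the pair $(x_t,u_t)$ with the least residual gives an error of at most $2^{1-s}\kappa r_0$ after $s$ rounds.*

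*Proof.* Let $M=M(q)$ and $c_\beta=1/(8\beta M)$. The choice of $m$ gives (C1), as well as
$$m\le2\beta\mathcal L(k),\qquad2^m\le2\kappa^\beta.$$
Thus (3.6) implies (C2). Lemma 3.1 with $\eta=0$ yields
$$\sum_{t=1}^\infty r_t^p\le(4MK)^p\,m\,2^m\,r_0^p. \tag{3.7}$$
In particular, $r_n\to0$.

For $u\in Sx$ and $v\in Sy$, the triangle inequality and (1.1) give
$$(1-k)\|x-y\|\le2\big(\|x-u\|+\|y-v\|\big). \tag{3.8}$$
Hence $\{x_n\}$ is a Cauchy sequence. Its limit $x^*$ lies in $C$, and $u_n\to x^*$.

Let $v\in Sx^*$. Passing to the limit in (1.1) for the pairs $(x_n,u_n)$ and $(x^*,v)$, we get $\|x^*-v\|\le\theta\|x^*-v\|$. Since $\theta<1$, this shows that $Sx^*=\{x^*\}$. Uniqueness and the error bound follow from (3.8).

Finally, (3.7) gives (iii) with $n_0=\lceil(8MK)^pm2^m\rceil$. □

For $k=1$ the same estimate controls the *minimal displacement*
$$d(S)=\inf\{\|x-u\|:x\in C,\ u\in Sx\}.$$

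**Theorem 3.3.** *There are absolute constants $c,C_0>0$ with the following property. Let $C$ be a closed convex set of diameter $D\in(0,\infty)$ in a $(p,K)$-smooth Banach space, and let $S$ assign to each $x\in C$ a nonempty subset of $C$.*

(i) *If $S$ satisfies $R(1,\theta)$ with $\theta>0$, then $d(S)\le3D\exp\big(-c(K\theta)^{-p}\big)$.*

(ii) *If $S$ satisfies $R(1,0,\eta)$ with $0<\eta\le D$, then $d(S)\le C_0K\eta\,\big(1+\ln(D/\eta)\big)^{1/p}$.*

*Proof.* Take $q=3/4$. Suppose that $S$ satisfies $R(1,\theta,\eta)$ and that $m\ge1$ satisfies (C2). Fix $z\in C$, and put $k=1-q^m$ and $S'x=(1-k)z+kSx$.

Corresponding values of $S$ and $S'$ differ by at most $q^mD$. Hence $S'$ satisfies $R(k,\theta,\eta+2\theta q^mD)$. Apply (3.2) to $S'$, divide by $n^{1/p}$ and let $n\to\infty$. Using (C2) once more, we obtain
$$d(S)\le q^mD+d(S')\le2q^mD+2MKm^{1/p}\eta.$$
For (i), take $m=\lfloor(4MK\theta)^{-p}\rfloor$. If this integer is zero, the bound $d(S)\le2q^mD$ is trivial. For (ii), take the least $m\ge1$ with $q^mD\le\eta$. □

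We now turn to optimality. The construction places $m$ fixed-point-free mappings at $m$ different scales. Their displacements add up, while their failures to be nonexpansive do not.

**Lemma 3.4.** *Let $E$ be an infinite-dimensional Banach space, let $1<p\le2$ and $m\ge1$, and let $Y=E^m$ carry the norm $(\sum_j\|x_j\|^p)^{1/p}$. With $Q$ as in* (2.2), *define a Lipschitz mapping $T:Y\to Y$ by*
$$(Tx)_j=x_j-Q(2^{-j}x_j),\quad1\le j\le m.$$
*Put $\eta_p=4\Lambda/(p-1)$. Then:*

(i) *$\|x-Tx\|=m^{1/p}$ and $\|Tx-Ty\|\le\|x-y\|+\eta_p$ for all $x,y\in Y$.*

(ii) *The set $C=\{x:\|x_j\|\le2^j+1\text{ for all }j\}$ has diameter at most $2^{m+3}$ and is invariant under $kT$ for $0\le k\le1$.*

(iii) *If $0\le1-k\le2^{-m-2}$, then $\|x-kTx\|\ge\frac12m^{1/p}$ for all $x\in Y$, and $kT$ satisfies $R(k,\eta_pm^{-1/p})$ on $Y$.*

*Proof.* The first claim in (i) and statement (ii) follow directly from (2.2).

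Fix $x,y\in Y$, and put $t_j=\|x_j-y_j\|$ and $s_j=\|(Tx)_j-(Ty)_j\|$. We claim that, whenever $s_j>0$,
$$s_j-t_j\le\Lambda\min\{2^{-j}s_j,\ 2^j/s_j\}. \tag{3.9}$$
We may assume that $t_j<s_j$. The first bound then follows from the Lipschitz property of $Q$. For the second, let $a=\|x_j\|\le b=\|y_j\|$, by symmetry.

*Case 1.* If $b\le2^j$, then $s_j\le4\cdot2^j$, so $s_j-t_j\le2\le8\cdot2^j/s_j$.

*Case 2.* If $a>2^j$, then
$$(Ty)_j-(Tx)_j=\Big(1-\frac1a\Big)(y_j-x_j)+\Big(\frac1a-\frac1b\Big)y_j.$$
Thus $s_j\le(1-\frac1a)t_j+\frac{b-a}a\le t_j$.

*Case 3.* If $a\le2^j<b$, then
$$(Tx)_j-(Ty)_j=\Big(1-\frac1b\Big)(x_j-y_j)+\frac{x_j}b-Q(2^{-j}x_j).$$
Since $t_j\ge b-2^j$, we get $s_j-t_j\le2\cdot2^j/b$. Also $s_j\le(2^j+1)+(b-1)\le2b$. Hence $s_j-t_j\le4\cdot2^j/s_j$.

This proves (3.9). Let $\sigma=\|Tx-Ty\|>0$ and $\varphi_j=(s_j/\sigma)^{p-1}\le1$. Then $\sum_j\varphi_js_j=\sigma$, while Hölder's inequality gives $\sum_j\varphi_jt_j\le\|x-y\|$. Note that $z^{p-1}\min\{z,1/z\}\le1$ for $z>0$. Therefore (3.9) yields
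$$\begin{aligned}\sigma-\|x-y\|&\le\sum_j\varphi_j(s_j-t_j)\\&\le\Lambda\sum_{2^j\ge\sigma}\frac\sigma{2^j}+\Lambda\sum_{2^j<\sigma}\Big(\frac{2^j}\sigma\Big)^{p-1}\\&\le2\Lambda+\frac\Lambda{1-2^{1-p}}\le\eta_p.\end{aligned}$$
The last step uses $1-2^{-z}\ge z/2$ on $[0,1]$. This proves (i).

For (iii), the $j$-th component of $x-kTx$ is $(1-k)x_j+kQ(2^{-j}x_j)$. If $\|x_j\|>2^j$, its norm is at least $k\ge\frac12$. Otherwise its norm is at least $1-(1-k)(2^j+1)\ge\frac12$. Thus any two residuals of $kT$ add up to at least $m^{1/p}$, and (i) gives the stated condition. □

**Theorem 3.5.** *Let $X$ be an infinite-dimensional Hilbert space and $p=2$, or let $X=L^r[0,1]$ with $1<r<\infty$ and $p=\min\{r,2\}$. There are constants $a_X,b_X>0$ such that*
$$\frac{a_X}{\mathcal L(k)^{1/p}}\le\theta_X(k)\le\frac{b_X}{\mathcal L(k)^{1/p}},\quad\forall k\in[0,1).$$
*Moreover, there are absolute constants $a,b>0$ such that $\theta_X(k)\ge a/\mathcal L(k)$ for every Banach space $X$, and*
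$$\theta_{\ell_\infty}(k)\le b\,\frac{1+\ln\mathcal L(k)}{\mathcal L(k)}.$$

*Proof.* The lower bounds follow from Theorem 3.2 with $\beta=2$.

The mapping of $[0,1]$ that equals $1$ on $[0,\frac12)$ and $0$ on $[\frac12,1]$ satisfies $R(0,1)$ and has no fixed point. So $\theta_X(k)\le1$ for $X\ne\{0\}$, and it suffices to prove the upper bounds when $\kappa=1/(1-k)\ge32$. Put $m=\lfloor\log_2\kappa\rfloor-2\ge3$. Then
$$1-k\le2^{-m-2},\qquad\mathcal L(k)/4\le m\le2\mathcal L(k).$$

In the first assertion, $X$ contains $\ell_p$ isometrically. For $L^r$ with $r\le2$ one uses disjointly supported functions, and for $r>2$ independent Gaussian variables. Apply Lemma 3.4 with $E=\ell_p$, so that $Y$ is isometric to $\ell_p$. The mapping $kT:C\to C$ has no fixed point. Hence
$$\theta_X(k)\le\eta_pm^{-1/p}\le4\eta_p\mathcal L(k)^{-1/p}.$$

For $\ell_\infty$, take $E=\ell_2$ and $p=1+1/\ln m$. The space $Y$ is separable, so it embeds linearly and isometrically in $\ell_\infty$. Since $m^{1/p}\ge m/e$, we have $\eta_pm^{-1/p}\le4e\Lambda(\ln m)/m$. This gives the last bound. □

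**Remark 3.6.**

(1) The mappings of Lemma 3.4 have Lipschitz constant at most $1+\Lambda/2$. Thus assuming Lipschitz continuity does not improve the order of the Hilbert and $L^r$ thresholds as $k\to1$.

(2) Both orders in Theorem 3.3 are attained in $\ell_p$, $1<p\le2$. Indeed, the mapping $T:C\to C$ of Lemma 3.4 satisfies $R(1,\eta_pm^{-1/p})$ and $R(1,0,\eta_p)$, while $d(T)=m^{1/p}$ and $2^m\le\operatorname{diam}C\le2^{m+3}$.

(3) For the class of all Banach spaces, the two bounds in Theorem 3.5 differ by the factor $1+\ln\mathcal L(k)$. We do not close this gap.

## 4. Applications to Inexact Evaluations, Variational Inequalities and Ky Fan Inequalities

We begin with contractions whose values are known only up to a relative error.

**Theorem 4.1.**

(i) *Let $T$ be a $k$-contraction of a nonempty closed convex subset $C$ of a $(p,K)$-smooth Banach space into itself. Let $\theta$, $q$ and $m$ be as in Theorem 3.2. Run* (3.1) *with arbitrary $u_n\in C$ such that*
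$$\|u_n-Tx_n\|\le\theta\|x_n-u_n\|. \tag{4.1}$$
*Then $\{x_n\}$ converges strongly to the fixed point of $T$, and the estimates of Theorem 3.2 hold.*

(ii) *There is an absolute constant $b$ with the following property. For every $k$ close enough to $1$, there are a $k$-contraction of $\ell_\infty$ and evaluations satisfying* (4.1) *with $\theta\le b(1+\ln\mathcal L(k))/\mathcal L(k)$ such that no method whose points lie in the linear span of the previous evaluations, starting from $0$, converges to the fixed point.*

*Proof.* Part (i) is Theorem 3.2 applied to Example 2.2.

For (ii), take $Y\subset\ell_\infty$, $m$, $p$ and $U=kT$ from the last paragraph of the proof of Theorem 3.5. Put $\theta=\eta_pm^{-1/p}$, which is less than $1$ for $k$ close to $1$. Define $\widehat T$ coordinatewise by
$$(\widehat Tz)_i=\frac{\eta_p}2+\inf_{y\in Y}\big[(Uy)_i+k\|z-y\|\big],\quad z\in\ell_\infty.$$
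For $z\in Y$, Lemma 3.4(i) places the infimum between $(Uz)_i-\eta_p$ and $(Uz)_i$. Hence $\widehat T$ is a well-defined $k$-contraction of $\ell_\infty$, and
$$\|Uz-\widehat Tz\|\le\eta_p/2\le\theta\|z-Uz\|,\quad z\in Y.$$
Answer each evaluation at $z\in Y$ by $Uz$. A method of the stated kind then never leaves $Y$. But $\|z-\widehat Tz\|\ge(1-\theta)m^{1/p}/2$ for all $z\in Y$. □

Part (ii) concerns $\ell_\infty$ only. We do not claim that (i) is optimal in Hilbert spaces, since (4.1) is a stronger hypothesis than (1.1).

For the rest of this section, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The problem $VI(A,C)$ asks for $x^*\in C$ with $\langle Ax^*,y-x^*\rangle\ge0$ for all $y\in C$. The next result determines how large a violation of strong monotonicity, relative to the residuals, still guarantees a solution.

**Theorem 4.2.** *There are absolute constants $a,b>0$ with the following property. Let $A:C\to H$ be $L$-Lipschitz and let $0<\mu\le L$. Put $\lambda=\mu/(2L^2)$ and $e(x)=\|x-P_C(x-\lambda Ax)\|/\lambda$. Suppose that*
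$$\langle Ax-Ay,x-y\rangle\ge\mu\|x-y\|^2-\theta\big(e(x)+e(y)\big)\|x-y\|,\quad\forall x,y\in C. \tag{4.2}$$
*If $\theta\le a\,(1+\ln(L/\mu))^{-1/2}$, then $VI(A,C)$ has exactly one solution. With $b$ in place of $a$, this statement fails for $C=H=\ell_2$ and arbitrarily large values of $L/\mu$.*

*Proof.* The solutions are the fixed points of $T=P_C(I-\lambda A)$. Put
$$k=\sqrt{1-\frac{3\mu^2}{4L^2}}\ge\frac12,\qquad r=\|x-Tx\|+\|y-Ty\|.$$
Since $P_C$ is nonexpansive, (4.2) gives
$$\|Tx-Ty\|^2\le k^2\|x-y\|^2+2\theta r\|x-y\|\le\big(k\|x-y\|+2\theta r\big)^2.$$
Thus $T$ satisfies $R(k,2\theta)$. Moreover $1-k\ge3\mu^2/(8L^2)$, so $\mathcal L(k)\le2(1+\ln(L/\mu))$. Theorem 3.2 proves the first assertion.

For the second, take the mapping $kT$ on $Y=\ell_2$ from the proof of Theorem 3.5, and let $A=I-kT$. Here $e(x)=\|Ax\|$. By the Cauchy–Schwarz inequality, (4.2) holds with $\mu=1-k$ and $\theta=4\eta_2\mathcal L(k)^{-1/2}$. The operator $A$ has no zero, and its Lipschitz constant $L=2+\Lambda/2$ does not depend on $k$. □

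Finally, let $f:C\times C\to\mathbb R$ satisfy $f(x,x)=0$. The Ky Fan inequality asks for $x^*\in C$ with $f(x^*,y)\ge0$ for all $y\in C$. We use the following hypotheses, the second of which is Mastroeni's Lipschitz-type condition [8].

**Assumptions $\mathcal A$.** There are $\mu,c_1,c_2>0$ such that, for all $x,y,z\in C$:

(A1) $f(x,y)+f(y,x)\le-\mu\|x-y\|^2$;

(A2) $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$;

(A3) $f(x,\cdot)$ is convex and lower semicontinuous.

**Theorem 4.3.** *Let $f$ satisfy assumptions $\mathcal A$, and let $\beta>1$. Choose $\lambda>0$ so that*
$$\vartheta=\sqrt{\lambda(c_1+2c_2)}\quad\text{and}\quad k=\frac1{1+\lambda\mu}\quad\text{satisfy}\quad3\vartheta\le c_\beta\,\mathcal L(k)^{-1/2};$$
*this holds for all sufficiently small $\lambda$. Let $G$ be given by* (1.2), *and let $q,m$ be as in Theorem 3.2. Run* (3.1) *with arbitrary $u_n\in C$ such that $\|u_n-Gx_n\|\le\vartheta\|x_n-u_n\|$. Then the Ky Fan inequality has exactly one solution, $\{x_n\}$ converges strongly to it, and the estimates of Theorem 3.2 hold.*

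*Proof.* By (A3), the point $w=Gx$ exists and is characterized by
$$\langle x-w,z-w\rangle\le\lambda\big(f(x,z)-f(x,w)\big),\quad\forall z\in C. \tag{4.3}$$
In particular, the fixed points of $G$ are exactly the solutions.

Let $w=Gx$, $v=Gy$, $d=\|w-v\|$ and $r=\|x-w\|+\|y-v\|$. For $t\in(0,1]$, put $z=w+t(v-w)$ in (4.3). By (A2) and the convexity of $f(w,\cdot)$,
$$\langle x-w,v-w\rangle\le\lambda\Big(f(w,v)+\frac{c_1}t\|x-w\|^2+c_2td^2\Big).$$
Add the same inequality with the roles of $x$ and $y$ exchanged. By (A1),
$$(1+\lambda\mu)d^2\le\|x-y\|\,d+\lambda\Big(\frac{c_1r^2}t+2c_2td^2\Big).$$
Assume that $d>0$. Take $t=\min\{1,r/d\}$ if $r>0$, and let $t\to0$ if $r=0$. This gives
$$d^2\le k\|x-y\|\,d+\vartheta^2r\max\{r,d\}.$$
If $d>\vartheta r$, the last term is at most $\vartheta rd$, because $\vartheta\le1$. So in every case $d\le k\|x-y\|+\vartheta r$. That is, $G$ satisfies $R(k,\vartheta)$.

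Now let $Sx=\{u\in C:\|u-Gx\|\le\vartheta\|x-u\|\}$. For $u\in Sx$ we have $\|x-Gx\|\le2\|x-u\|$. Hence $S$ satisfies $R(k,3\vartheta)$, and Theorem 3.2 applies. Since $Gx\in Sx$ for every $x$, the endpoint of $S$ is the unique fixed point of $G$. □

Theorem 4.3 uses one inexactly solved subproblem per step. It assumes neither the existence of a solution nor any continuity of $f(\cdot,y)$.

## 5. Numerical Example

The following example shows why long delays are used in (3.1).

**Example 5.1.** Apply (3.1) with $q=3/4$ to the mapping $Tz=(1+\mathrm i\theta)z$ of Example 2.3. Let $J$ be the random variable that equals $2^j+1$ with probability $w_j$ for $0\le j<m$, and equals $1$ otherwise. The iteration is a linear recurrence with characteristic equation
$$(1+\mathrm i\theta)\,\mathbb E\,z^{-J}=1.$$
For $\theta=0$, the root $z=1$ is simple. All other roots lie in the open unit disc, because $J=1$ has positive probability.

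Let $\nu$ and $\sigma^2$ be the mean and the variance of $J$. Taking logarithms and expanding, we find that for fixed $m$ the root near $1$ satisfies
$$\ln|z|=\gamma_m\theta^2+O(\theta^3),\qquad\gamma_m=\frac{\nu^2-\sigma^2}{2\nu^3}.$$
Here $\nu=1+\frac14\big((3/2)^m-1\big)$ and $\sigma^2=\frac1{16}(3^m-1)-(\nu-1)^2$. Table 1 lists the values of these formulas. The row $m=0$ is the Picard iteration.

Table 1: Growth coefficient of algorithm (3.1) in Example 5.1

| $m$ | $\nu$ | $\sigma^2$ | $\gamma_m$ |
|---|---|---|---|
| 0 | 1.000 | 0.000 | 0.500 |
| 1 | 1.125 | 0.109 | 0.406 |
| 2 | 1.313 | 0.402 | 0.292 |
| 3 | 1.594 | 1.272 | 0.157 |
| 4 | 2.016 | 3.969 | 0.006 |
| 5 | 2.648 | 12.408 | −0.145 |
| 6 | 3.598 | 38.752 | −0.277 |

**Remark 5.2.** For small $\theta>0$ the recurrence is unstable when $m\le4$, and it converges to the fixed point when $m=5$ or $m=6$. Stability begins when the standard deviation of the delay exceeds its mean.
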